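# Exact Worst-Case Rule Numbers for Event-Triggered Memory Control of Interval Type-2 Fuzzy Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many rules a stabilizing fuzzy controller needs. The agents are discrete-time interval type-2 Takagi-Sugeno (IT2 T-S) systems with $n$ states and $m$ inputs. The controllers use state feedback with linear consequents, freely designed membership functions and, possibly, stored samples. Let $\nu(a,b)$ be the least $r$ for which a nonsingular bilinear map $\mathbb R^a\times\mathbb R^b\to\mathbb R^r$ exists.

When the plant weights are unknown and vary arbitrarily, every agent that some causal controller stabilizes is stabilized by a memoryless controller with $1+\nu(n-1,m)\le n+m-1$ rules, at a decay rate arbitrarily close to the optimum. This number is exact: some stabilizable agent defeats every controller with fewer rules, whatever its membership functions, memory depth and triggering parameters. The same number serves heterogeneous event-triggered networks with small thresholds on acyclic or strongly pinned graphs. When state-dependent bounds on the weights may be exploited, the exact number, over agents that some memoryless fuzzy controller stabilizes, is $1+\nu(n,m)$.

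Two further results concern arbitrary weights. For fixed $m$ and $\varepsilon\in(0,1)$, controllers with $(1-\varepsilon)n$ rules and any memory fail on some agents whose optimal rate is $1/2+o(1)$, and the constant $1/2$ is sharp. On particular agents with $n\ge 2m+2$, one rule with one stored sample succeeds where $n-2m-1$ memoryless rules fail.

## 1. Introduction

The design of a multi-agent system (MAS) must cope with uncertain nonlinear dynamics and with small onboard resources. IT2 T-S models address the first difficulty by blending linear models with weights that are known only within intervals. They aggravate the second, because the number of plant rules typically grows exponentially with the number of premise variables.

Under parallel distributed compensation (PDC), the controller inherits all of these rules. A non-PDC controller has its own membership functions and its own number of rules [2], and plant rules can also be removed at the price of a modeling error [3]. These methods give sufficient conditions for a chosen number of rules. They do not tell the designer whether a smaller controller exists.

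Two other devices are often combined with non-PDC control. Event-triggered mechanisms suppress transmissions that carry little new information [4, 5]. Memory controllers act on stored samples, which is known to help linear feedback stabilize finite families of constant plants [6]. Kong [1] brings these devices together for heterogeneous IT2 MASs, presenting a free rule number as a way to lower cost and memory as a way to lower conservatism. This raises two questions. How few rules are enough, and can memory take their place?

The closest results concern polytopic and switched systems. Stabilizability is characterized by contractive polytopes [7], and nonlinear feedback can be strictly better than linear feedback [8]. Alves Lima, Della Rossa and Girard give a necessary and sufficient hierarchy of linear matrix inequalities [9], and show that memory is unnecessary when arbitrary homogeneous feedback is allowed [10]. The controllers in [9] use a number of gains that is exponential in the level of the hierarchy. Enclosing those gains in a simplex reduces the number to $mn+1$. To the best of our knowledge, neither the true number nor a lower bound growing with the dimension, valid for all membership functions and memory depths, was known.

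The contributions are as follows.

1. For arbitrary unknown weights, the worst-case number of rules is exactly $1+\nu(n-1,m)$, with or without memory. It does not depend on the number of plant rules, and it also suffices in acyclic or strongly pinned networks with small thresholds (Theorem 1).
2. For designs that use the lower and upper membership functions, the worst-case number over agents with a memoryless fuzzy stabilizer is exactly $1+\nu(n,m)$ (Theorem 2).
3. For arbitrary weights and $m\le n$, the worst-case guarantee of $(1-\varepsilon)n$ rules is within a factor $O(\sqrt{\ln n}/\varepsilon)$ of that of one rule. For fixed $m$, its limit is determined exactly (Theorem 3).
4. Although memory saves no rule in the worst case, on particular agents one stored sample reduces the number of rules from at least $n-2m$ to one (Theorem 4).

The upper bounds use transitive spaces of matrices [11], which have appeared in control for another purpose [12]. Most of the work lies in the lower bounds, where one agent must defeat all controllers. The random construction in Theorem 3 is inspired by the convex body without symmetric projections of Gluskin, Litvak and Tomczak-Jaegermann [13].

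Section 2 gives the model and four lemmas. Section 3 proves the theorems, Section 4 works out an example, and Section 5 concludes.

### Notations:

The Euclidean, sum and maximum norms are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The convex hull is $\operatorname{conv}$ and the spectral radius is $\operatorname{spr}$. The space of lines in a vector space $X$ is $\mathbb P(X)$. A norm is polyhedral if its unit ball is a polytope. A matrix unit has one entry equal to $1$ and all others equal to $0$.

## 2. Model Description and Problem Formulation

This section describes the agents, the trigger and the controller, following [1], and then collects the tools for the proofs.

### Discrete-Time Interval Type-2 T-S Fuzzy Agents:

Agent $i\in\{1,\dots,N\}$ has state $x_i\in\mathbb R^n$, input $u_i\in\mathbb R^m$ and $p_i$ plant rules:

$$x_i(t+1)=\sum_{l=1}^{p_i}w^i_l(t)\big(A^i_lx_i(t)+B^i_lu_i(t)\big).\tag{1}$$

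The weights are $w^i_l=\omega^i_l/\sum_k\omega^i_k$. Here the $\omega^i_l(t)$ are unknown numbers with positive sum, lying between the lower and upper membership functions $\underline w^i_l(x_i(t))\ge0$ and $\overline w^i_l(x_i(t))$.

A design that ignores these bounds must work for every sequence of weights in the simplex. **Except in Theorem 2, all such sequences are admitted.** A *successor* of $(x,u)$ is a value of (1) for some admissible weight.

For one agent, call $\gamma>0$ *attainable* if, for each $x(0)$, some strategy gives $\gamma^{-t}x(t)\to0$ for all weight sequences. A strategy may compute $u(t)$ in any way from $x(0),w(0),\dots,w(t-1)$. The *optimal rate* $\rho^*$ is the infimum of the attainable numbers. The agent is *stabilizable* if $1$ is attainable.

### Distributed Dynamic Event-Triggered Mechanism:

Let $\hat x_i(t)$ be the last state broadcast by agent $i$, with $\hat x_i(0)=x_i(0)$. Put

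$$e_i=\hat x_i-x_i,\qquad \delta_i=\sum_{j}a_{ij}(\hat x_i-\hat x_j)+b_i\hat x_i .\tag{2}$$

We assume $a_{ij},b_i\ge0$, $a_{ii}=0$ and $d_i:=b_i+\sum_ja_{ij}>0$, and we write $G=(a_{ij}/d_i)$. The mechanism enforces

$$e_i^\top\Omega_ie_i\le\Delta_i\,\delta_i^\top\Omega_i\delta_i,\qquad \Delta_i=\alpha_i\big(1-\beta_i\tanh(e_i^\top e_i-\theta_i)\big),\tag{3}$$

where $\Omega_i$ is positive definite, $\alpha_i\ge0$ and $0\le\beta_i\le1$. At each time, agents that violate (3) broadcast until no violation remains. A broadcast sets $e_i=0$, so each agent broadcasts at most once per step.

An *isolated* agent means $N=1$, $b_1=1$ and $\alpha_1=0$, so that $\delta=x$.

### Fuzzy Controller with Memory:

A controller with $q_i$ rules and depth $\kappa$ is

$$u_i(t)=\sum_{s=1}^{q_i}\mu^i_s(t)\sum_{h=1}^{\kappa}K_s^{i(h)}\delta_i(t-h+1),\qquad \mu_s^i\ge0,\quad\sum_s\mu^i_s=1,\tag{4}$$

with constant gains and $\delta_i(t)=\delta_i(0)$ for $t<0$. It is *memoryless* if $\kappa=1$. It *stabilizes* the system if all closed-loop trajectories tend to zero.

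**Note 1.** In the lower bounds, the memberships $\mu^i_s(t)$ may be arbitrary functions of time, of all present and past states, and of all past weights. This covers every type-reduction method. The controllers built in Theorem 1 only need memberships that depend smoothly on the line spanned by $\delta_i(t)$.

### Nonsingular Bilinear Maps and Other Tools:

A bilinear map $f:\mathbb R^a\times\mathbb R^b\to\mathbb R^r$ is *nonsingular* if $f(x,y)=0$ forces $x=0$ or $y=0$. The least possible $r$ is $\nu(a,b)$, with $\nu(0,b)=0$. We use the following published facts.

**(F1)** [14, Chapter 12] For $a,b\ge1$, we have $\max(a,b)\le\nu(a,b)\le a+b-1$. The upper bound comes from multiplying polynomials. It is attained when $\binom{a+b-2}{b-1}$ is odd (Hopf, Stiefel). Also, $\nu(a,a)=a$ exactly for $a\in\{1,2,4,8\}$ (Bott, Milnor, Kervaire).

**(F2)** [15, Chapters 4 and 6] A surjective semialgebraic map has a semialgebraic section. Closures and semialgebraic images do not increase the dimension of a semialgebraic set. If a semialgebraic map has image of dimension at most $D$ and fibers of dimension at most $D'$, its domain has dimension at most $D+D'$.

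**(F3)** [16, 17] A list of $S\ge D$ real polynomials of degree at most $d$ in $D$ variables has at most $(8\mathrm e\,dS/D)^D$ sign vectors in $\{-,0,+\}^S$.

**(F4)** [18] An $m$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt m$.

For a norm $V$ on $\mathbb R^n$, call an input $u$ *$\gamma$-contractive at $x$* if

$$\max_lV(A_lx+B_lu)\le\gamma V(x).\tag{5}$$

By convexity, (5) bounds every successor. The first lemma is essentially known [7, 9, 10], and we include a proof in the form needed.

**Lemma 1.** *If $\gamma$ is attainable, there are $\gamma'\in(0,\gamma)$, a norm $V$ and a constant $C$ such that every $x$ has a $\gamma'$-contractive input with $|u|\le CV(x)$. In particular, an agent is stabilizable if and only if $\rho^*<1$.*

**Proof:** Start from each standard basis vector and follow the strategy along all sequences of single plant rules. Stop a branch as soon as $|x(t)|_1\le\gamma^t/2$. By König's lemma, the resulting trees are finite. Let $T\ge1$ bound their depth, and set $\gamma'=2^{-1/T}\gamma$.

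Let $\mathcal B$ be the convex hull of the points $\pm\gamma'^{-t}x(t)$ over all unstopped nodes. It contains the unit ball of $|\cdot|_1$. Hence it is the unit ball of a norm $V$, and it also contains $\gamma'^{-t}x(t)$ for every stopped node. At the generator $\pm\gamma'^{-t}x(t)$, the input $\pm\gamma'^{-t}u(t)$ therefore sends all successors into $\gamma'\mathcal B$. Convex combinations and scaling give the required inputs. Using them makes every number above $\gamma'$ attainable, which proves the last claim. ∎

**Lemma 2.** *Let $\Pi\in\mathbb R^{c\times n}$ with $c\ge1$, let $F\in\mathbb R^{m\times n}$ and $C>0$, and put $r=\nu(c,m)$. There are gains $K_0,\dots,K_r$ and positive functions $\mu_0,\dots,\mu_r$ with sum one such that*

$$u=\sum_{s=0}^r\mu_s(x,u)K_sx\qquad\text{whenever }|u-Fx|\le C|\Pi x| .$$

*The $\mu_s$ are smooth where $\Pi x\neq0$, constant where $u=Fx$, and unchanged when $(x,u)$ is multiplied by a nonzero scalar.*

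**Proof:** Write a nonsingular map as $(v,y)\mapsto(y^\top L_sv)_{s=1}^r$, with $L_s\in\mathbb R^{m\times c}$. Put $L(x)=[L_1\Pi x,\dots,L_r\Pi x]$. By compactness, there is $c_0>0$ with $|y^\top L(x)|\ge c_0|y||\Pi x|$. Define

$$\sigma=L(x)^\top\big(L(x)L(x)^\top\big)^{-1}(u-Fx),$$

and set $\sigma=0$ if $\Pi x=0$. Then $u=Fx+\sum_{s\ge1}\sigma_sL_s\Pi x$ and $|\sigma|\le C/c_0$. Fix $S>C/c_0$. The following choices have all the stated properties:

$$K_0=F-S\sum_{s=1}^rL_s\Pi,\qquad K_s=K_0+2rS\,L_s\Pi,\qquad \mu_s=\frac{\sigma_s+S}{2rS}\quad(s\ge1),\qquad \mu_0=1-\sum_{s\ge1}\mu_s.\qquad∎$$

**Lemma 3.** *Suppose that every $x$ has a $\gamma$-contractive input, and that $Fx$ is such an input for all $x$ in a subspace $X_0$ of codimension $c$. For every $\gamma'>\gamma$, there is a globally Lipschitz law $\varphi(x)=\sum_s\mu_s(x)K_sx$ with $1+\nu(c,m)$ rules that is $\gamma'$-contractive at every $x$. Its memberships are smooth functions on $\mathbb P(\mathbb R^n)$.*

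**Proof:** If $c=0$, use $F$. Otherwise, for a gain $F'$, let $O(F')$ be the open set of lines on which $\max_lV((A_l+B_lF')x)<\gamma'V(x)$. These sets cover $\mathbb P(\mathbb R^n)$, and $O(F)$ contains $\mathbb P(X_0)$. Choose a finite cover consisting of $O(F)$ and sets $O(F_j)\setminus\mathbb P(X_0)$, with a subordinate smooth partition of unity $\psi_0,\psi_1,\dots$. By convexity,

$$\varphi(x)=\psi_0(x)Fx+\sum_{j\ge1}\psi_j(x)F_jx$$

is $\gamma'$-contractive. It is homogeneous of degree one and smooth away from zero, so it is globally Lipschitz.

The difference $\varphi(x)-Fx$ vanishes on all lines near $\mathbb P(X_0)$. Thus $|\varphi(x)-Fx|\le C|\Pi x|$ for some $C$, where $\Pi\in\mathbb R^{c\times n}$ has kernel $X_0$. Apply Lemma 2. The memberships $\mu_s(x,\varphi(x))$ are smooth off $\mathbb P(X_0)$ and constant near it. ∎

The last lemma turns a property of a norm into a hard agent. For a norm $\mathcal N$ on $\mathbb R^n\times\mathbb R^m$, let $V_{\mathcal N}(x)=\min_u\mathcal N(x,u)$. We say that $\mathcal N$ has *$q$-gap $\Gamma$* if, for all $K_1,\dots,K_q\in\mathbb R^{m\times n}$, there is $x\ne0$ with

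$$\mathcal N(x,u)\ge\Gamma\,V_{\mathcal N}(x)\qquad\text{for all }u\in\operatorname{conv}\{K_1x,\dots,K_qx\}.\tag{6}$$

We say that an agent *defeats $q$ rules* if every network of its copies has a nonzero constant trajectory whenever at least one copy uses at most $q$ rules. This is required for all graphs, triggering parameters, depths, gains and memberships.

**Lemma 4.** *If a polyhedral norm has $q$-gap $\Gamma$, then some agent with $\rho^*\le1/\Gamma$ defeats $q$ rules.*

**Proof:** Write $V=V_{\mathcal N}$. Take one plant rule $[A_l\ B_l]=\Gamma^{-1}vf^\top$ for each vertex $v$ of the unit ball of $V$ and each vertex $f$ of the dual unit ball of $\mathcal N$. The successors of $(x,u)$ then form exactly the set

$$\{x^+:\ V(x^+)\le\mathcal N(x,u)/\Gamma\}.\tag{7}$$

Minimizing over $u$ gives $\rho^*\le1/\Gamma$.

Suppose that copy $i$ has $q$ rules, repeating gains if it has fewer. Put $K_s=d_i\sum_hK_s^{i(h)}$ and choose $x$ as in (6). Start with $x_i=x$ and all other states zero. As long as the states keep these values, all errors vanish and every stored value of $\delta_i$ equals $d_ix$. Hence $u_i\in\operatorname{conv}\{K_sx\}$. By (6) and (7), $x$ is a successor for copy $i$, and $0$ is a successor for every other copy. The weights can therefore hold all states fixed forever. ∎

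### Problem Description:

Given $n$ and $m$, find the least $q$ for which every stabilizable agent admits a stabilizing controller (4) with $q$ rules. Determine also how this number depends on the depth, and what is lost below it.

## 3. Main Results

### The Exact Number of Rules:

**Theorem 1.** *Let $q^*=1+\nu(n-1,m)$.*

*(a) Consider $N$ stabilizable agents, possibly different, and let $\max_i\rho_i^*<\gamma<1$. There is $\rho_0>0$, depending only on the agents and $\gamma$, with the following property. On every graph with $\operatorname{spr}(G)<\rho_0$, there are memoryless controllers with $q^*$ rules each such that, for given $\Omega_i$ and all sufficiently small $\alpha_i\ge0$,*

$$\max_i|x_i(t)|\le C\gamma^t\max_i|x_i(0)|$$

*for some constant $C$, all initial states and all weights. The condition on $G$ holds for every acyclic graph, and for every graph once all $b_i$ are large enough.*

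*(b) If $n\ge2$, some stabilizable agent defeats $q^*-1$ rules.*

**Proof of (a):** Choose $\max_i\rho^*_i<\gamma_0<\gamma_1<\gamma$. Apply Lemma 1 to each agent with $\gamma_0$, and scale the norms so that $V_i\ge|\cdot|$. On a single line, contractive inputs can be chosen linearly. Lemma 3, with $c=n-1$, therefore gives $\gamma_0$-contractive laws $\varphi_i$ with $q^*$ rules. Choose $\ell>0$ such that

$$V_i\big(B^i_l(\varphi_i(y)-\varphi_i(x))\big)\le\ell|y-x|\qquad\text{for all }i,l,x,y,$$

and put $\rho_0=(\gamma_1-\gamma_0)/\ell$.

Use $u_i=\varphi_i(\delta_i/d_i)$, which has the form (4). We have $\delta_i/d_i-x_i=e_i-\sum_jG_{ij}(x_j+e_j)$, and the row sums of $G$ are at most one. With $\bar e=\max_j|e_j|$, this gives

$$V_i(x_i(t+1))\le\gamma_0V_i(x_i(t))+\ell\sum_jG_{ij}V_j(x_j(t))+2\ell\bar e(t).\tag{8}$$

If $\operatorname{spr}(G)<\rho_0$, the vector $\xi=((\gamma_1-\gamma_0)I-\ell G)^{-1}\mathbf 1$ is positive and satisfies $(\gamma_0I+\ell G)\xi\le\gamma_1\xi$. Take the Lyapunov function $W=\max_iV_i(x_i)/\xi_i$.

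Let $\alpha=\max_i\alpha_i$. Since $\Delta_i\le2\alpha$, condition (3) gives $\bar e\le C_1\sqrt\alpha\,(\max_j|x_j|+\bar e)$. For small $\alpha$, it follows that $\bar e\le C_2\sqrt\alpha\,W$. Then (8) yields

$$W(t+1)\le(\gamma_1+C_3\sqrt\alpha)\,W(t),$$

with constants independent of $\alpha$. The factor is at most $\gamma$ for small $\alpha$. Finally, $G$ is nilpotent on an acyclic graph, and $G\to0$ as all $b_i\to\infty$.

**Proof of (b):** Put $q=\nu(n-1,m)$, $D=qmn$ and $k=D+1$. We regard $K=(K_1,\dots,K_q)$ as a point of $\mathbb R^D$. We first find one feedback law that no $K$ can approximate, and then an agent that requires this law.

*Step 1: every hyperplane contains a state at which all rules agree in some input direction.* Call a pair of unit vectors $(x,y)\in\mathbb R^n\times\mathbb R^m$ *singular for $K$* if

$$y^\top K_1x=\dots=y^\top K_qx .\tag{9}$$

Let $H\subset\mathbb R^n$ be a linear hyperplane. The bilinear map $(x,y)\mapsto(y^\top(K_s-K_1)x)_{s=2}^q$ sends $H\times\mathbb R^m$ to $\mathbb R^{q-1}$. Since $q-1<\nu(n-1,m)$, there is a singular pair with $x\in H$.

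*Step 2: there are $k$ such states, uniformly separated.* Fix $k(n-1)$ hyperplanes, any $n$ of which have independent normals. The $n$th smallest distance from a unit vector to these hyperplanes is continuous and positive, so it is at least some $\eta>0$. Thus a unit vector is at distance less than $\eta$ from at most $n-1$ of them.

Given fewer than $k$ unit vectors, some hyperplane is therefore at distance at least $\eta$ from all of them. Applying Step 1 repeatedly, we obtain for every $K$ singular pairs $(x_j,y_j)$, $j=1,\dots,k$, with

$$|x_j\pm x_{j'}|\ge\eta\qquad(j\ne j').\tag{10}$$

The number $\eta$ does not depend on $K$.

*Step 3: one polynomial law avoids all these data.* Conditions (9) and (10) are semialgebraic. By (F2), the pairs can be chosen as semialgebraic functions of $K$. Put $c_j=y_j^\top K_1x_j$, and let $\mathcal W$ be the closure of the image of the map

$$K\mapsto(x_j,y_j,c_j)_{j=1}^k .$$

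Then $\dim\mathcal W\le D$. At every point of $\mathcal W$, the $x_j$ and $y_j$ are unit vectors and (10) holds.

Let $\mathcal P$ be the space of homogeneous polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree $2k-1$. The polynomial

$$(x_j^\top x)\prod_{j'\ne j}\big(|x|^2-(x_{j'}^\top x)^2\big)$$

vanishes at each $x_{j'}$ with $j'\neq j$. By (10), it does not vanish at $x_j$. Hence, at each point of $\mathcal W$, the equations

$$y_j^\top\varphi(x_j)=c_j,\qquad j=1,\dots,k,\tag{11}$$

define an affine subspace of codimension $k$ in $\mathcal P$. By (F2), the union of these subspaces has dimension at most $D+\dim\mathcal P-k<\dim\mathcal P$. Fix $\varphi\in\mathcal P$ outside the union.

The function $\max_j|y_j^\top\varphi(x_j)-c_j|$ is continuous and positive on the closed set $\mathcal W$. It tends to infinity with $\max_j|c_j|$, and the other coordinates are bounded. It therefore has a minimum $\varepsilon>0$. By (9), every $u\in\operatorname{conv}\{K_sx_j\}$ satisfies $y_j^\top u=c_j$. Consequently, for every $K$, however large, there is a unit vector $x$ with

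$$|u-\varphi(x)|\ge\varepsilon\qquad\text{for all }u\in\operatorname{conv}\{K_sx\}.\tag{12}$$

*Step 4: an agent that requires $\varphi$.* Since $\varphi$ is odd, the set

$$\operatorname{conv}\big(\{(x,\varphi(x)):|x|=1\}\cup\{(0,u):|u|\le1\}\big)$$

is the unit ball of a norm $\mathcal N_0$, and $V_{\mathcal N_0}(x)=|x|$. Unit vectors are extreme points of the Euclidean ball. So the only point of this set above a unit vector $x$ is $(x,\varphi(x))$.

It follows that $\mathcal N_0>1$ on the closed set $\{|x|=1,\ |u-\varphi(x)|\ge\varepsilon\}$, where it attains a minimum $\Gamma_0>1$. Choose a polyhedral norm with $\mathcal N_0\le\mathcal N\le\sqrt{\Gamma_0}\,\mathcal N_0$. By (12), it has $q$-gap $\sqrt{\Gamma_0}>1$. Lemma 4 completes the proof. ∎

**Note 2.** By (F1), a single-input agent needs exactly $n$ rules in the worst case. For $n\ge2$, the number is $n+m-1$ whenever $\binom{n+m-3}{m-1}$ is odd. All stabilizable agents with $m$ inputs and $m+1$ states can be stabilized with $m+1$ rules if and only if $m\in\{1,2,4,8\}$. In these cases, the matrices $L_s$ of Lemma 2 describe multiplication of real numbers, complex numbers, quaternions or octonions.

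**Note 3.** The instability in (b) does not rely on fast switching. If the memberships are fixed functions of the current and stored states, the inputs are constant on the trajectory of Lemma 4. The weights can then be taken constant too.

### Designs That Use the Membership Bounds:

Known bounds on the weights can call for different gains at different points of one line. The saving of one dimension in Theorem 1 is then lost, and nothing more.

**Theorem 2.** *Let the weights in (1) be restricted by given lower and upper membership functions.*

*(a) On any graph and for any triggering parameters, a controller of depth $\kappa$ with any number of rules can be replaced by one of the same depth with $1+\nu(\kappa n,m)\le\kappa n+m$ rules. All inputs, trajectories and broadcast times stay the same.*

*(b) There is an agent with continuous lower and upper membership functions that defeats $\nu(n,m)$ rules, although a memoryless fuzzy controller stabilizes it exponentially when it is isolated.*

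*Hence, over isolated agents that have a memoryless fuzzy stabilizer, the worst-case number of rules is exactly $1+\nu(n,m)$, whether or not memory is allowed.*

**Proof:** For (a), stack the $\kappa$ values of $\delta_i$ used in (4) into $\tilde\delta_i\in\mathbb R^{\kappa n}$. The given controller satisfies $|u_i|\le C|\tilde\delta_i|$. Apply Lemma 2 with $\Pi=I$ and $F=0$.

For (b), put $c=2mn$. Choose $m\times n$ matrices $F_1,\dots,F_J$ that include $0$ and every matrix unit, such that consecutive ones differ by at most $1/(2c)$ in each entry. Let $\pi_1,\dots,\pi_J$ be the triangular partition of unity on $[0,\infty)$ with nodes $1,\dots,J$, extended by constants outside $[1,J]$. For each $k$ and each $n\times m$ matrix unit $E$, take the two plant rules

$$x^+=\pm cE(u-F_kx),$$

with lower membership $0$ and upper membership $\pi_k(|x|_1)$.

Consider the controller $u=\sum_k\pi_k(|x|_1)F_kx$. At most two consecutive indices are active at any state, and each satisfies $|u-F_kx|_\infty\le|x|_1/(2c)$. Hence $|x^+|_1\le|x|_1/2$.

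Now let a copy of this agent use $q\le\nu(n,m)$ rules, and form the summed gains $K_s$ as in Lemma 4. Since $q-1<\nu(n,m)$, there are $x,y$ with $|x|_1=|y|_1=1$ such that all the numbers $y^\top K_sx$ have a common value $c_0$. Some matrix unit $F$ satisfies $|y^\top Fx|\ge1/(mn)$. So some $F_k\in\{0,F\}$ satisfies $|c_0-y^\top F_kx|\ge1/c$.

At the state $\bar x=kx$, only the index $k$ is active. The successors form the $|\cdot|_1$-ball of radius $c|u-F_k\bar x|_\infty$. For $u\in\operatorname{conv}\{K_s\bar x\}$, this radius is at least $ck|c_0-y^\top F_kx|\ge k$. Thus $\bar x$ is its own successor. Zero is a successor for every other copy, and we conclude as in Lemma 4. ∎

### What Is Lost with Fewer Rules:

We return to arbitrary weights. Let $R_q(n,m)$ be the supremum of the numbers $\rho\le1$ such that every isolated agent with $\rho^*<\rho$ is stabilized by a $q$-rule controller of some depth. By Theorem 1, $R_q=1$ exactly when $q\ge q^*$.

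**Theorem 3.**

*(a) For all $n$ and $m$, we have $R_1\ge1/(1+\sqrt m)$. For $\varepsilon>0$ and $q\ge(3+2/\varepsilon)^m$, we have $R_q\ge1/(2+\varepsilon)$. Memoryless controllers achieve both bounds.*

*(b) If $m\le n$ and $1\le q<n$, then*

$$R_q(n,m)\le\frac{11\sqrt{n\ln n}}{n-q}+\min\Big\{\frac12,\ 5\sqrt{\frac{\ln n}{m}}\Big\}.\tag{13}$$

*In particular, for fixed $m$, we have $R_q\to1/2$ whenever $q\to\infty$ and $(n-q)/\sqrt{n\ln n}\to\infty$.*

**Proof of (a):** Let $\gamma>\rho^*$, take $V$ and $C>0$ from Lemma 1, and define

$$\mathcal N(x,u)=\max\Big\{V(x),\ \gamma^{-1}\max_lV(A_lx+B_lu),\ |u|/C\Big\}.$$

Above each $x$ there is a point $z(x)=(x,u)$ with $\mathcal N(z(x))=V(x)$. Put $U=\{0\}\times\mathbb R^m$.

Let $P$ be a projection onto $U$ given by (F4). Since $I-P$ vanishes on $U$, we have $(I-P)(x,u)=(x,Fx)$ for some gain $F$. Applying this to $z(x)$ gives $\mathcal N(x,Fx)\le(1+\sqrt m)V(x)$. So $Fx$ is $(1+\sqrt m)\gamma$-contractive, which proves the first bound.

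For the second, take an $\varepsilon/(1+\varepsilon)$-net of the unit sphere of $(U,\mathcal N)$ with $J\le(3+2/\varepsilon)^m$ points. At each point, choose a norming functional $f_j$ of norm one on the whole space. Then $\mathcal N(v)\le(1+\varepsilon)\max_j|f_j(v)|$ for $v\in U$.

The common kernel of the $f_j$ meets $U$ only at zero. It is therefore the graph of a gain $F$ over a subspace $X_0$ of codimension $c\le J-m$. For $x\in X_0$,

$$\mathcal N\big((x,Fx)-z(x)\big)\le(1+\varepsilon)\max_j|f_j(z(x))|\le(1+\varepsilon)V(x).$$

Thus $Fx$ is $(2+\varepsilon)\gamma$-contractive on $X_0$. If $(2+\varepsilon)\gamma<1$, Lemma 3 gives a stabilizer with $1+\nu(c,m)\le J$ rules.

**Proof of (b):** Put $k=n-q$ and $\eta=11\sqrt{n\ln n}/k$. We may assume $\eta<1$, which forces $n\ge k\ge64$. Put $M=8n^4$, and fix unit vectors $y_1,\dots,y_M\in\mathbb R^m$, to be specified later.

We claim that there are $g_1,\dots,g_M\in\{\pm1\}^n$ such that, for every $K=(K_1,\dots,K_q)$, some index $j$ and some $x$ with $|x|\le1$ satisfy

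$$y_j^\top K_sx=0\ \ \text{for all }s,\qquad g_j^\top x=1,\qquad|g_{j'}^\top x|\le\eta\ \ \text{for all }j'\ne j.\tag{14}$$

*Step 1: reduction to finitely many gains.* Let $P_j(K)$ be the orthogonal projection onto the kernel of $T_j=\sum_sK_s^\top y_jy_j^\top K_s$. Its rank is at least $k$. Call two tuples $K$ equivalent if the entries of all the matrices $n^2P_j(K)$ have the same floors.

Write $\det(\lambda I+T_j)=\sum_{d=0}^nc_d\lambda^d$ and $\lambda\operatorname{adj}(\lambda I+T_j)=\sum_{d=0}^nC_d\lambda^d$. Then

$$P_j=\lim_{\lambda\downarrow0}\lambda(\lambda I+T_j)^{-1}=C_d/c_d,$$

where $d$ is the least index with $c_d\ne0$. The class of $K$ is therefore determined by the signs of the polynomials $c_d$ and $n^2(C_d)_{ab}-\iota c_d$, over all $j,d,a,b$ and all integers $|\iota|\le n^2$.

There are at most $24n^9$ such polynomials. They have degree at most $2n$ in $qmn\le n^3$ variables. By (F3), there are at most $n^{12n^3}$ classes. Fix one representative of each.

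*Step 2: one representative.* Choose all entries of the $g_j$ as independent uniform signs. Call $j$ *short* if $g_j^\top P_jg_j<k/2$. This quadratic form has mean $\operatorname{rank}P_j$ and variance at most $2\operatorname{rank}P_j$. So $j$ is short with probability at most $8/k\le1/8$. By Hoeffding's inequality, the probability that at least $M/2$ indices are short is at most $\mathrm e^{-M/8}$.

Put $\tau=5\sqrt{n\ln n}$. Join $j\neq j'$ by an edge if $|g_{j'}^\top P_jg_j|>\tau$ or $|g_j^\top P_{j'}g_{j'}|>\tau$. Given the vector at either endpoint, both expressions are sums of random signs with coefficient vectors of length at most $\sqrt n$. The conditional probability of the edge is thus at most $\pi_0=4n^{-25/2}$.

By removing leaves one at a time, we see that a fixed forest with $M/8$ edges is present with probability at most $\pi_0^{M/8}$. If at least $M/4$ indices lie on edges, the graph contains such a forest. This event has probability at most $(M^2\pi_0)^{M/8}\le\mathrm e^{-M/8}$.

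Hence, with probability at least $1-2\mathrm e^{-n^4}$, some index is not short and lies on no edge.

*Step 3: all gains.* For $n\ge64$, we have $2n^{12n^3}\mathrm e^{-n^4}<1$. So one choice of signs works for every representative. Given $K$, take the index $j$ supplied for its representative. Passing to $K$ changes each entry of $P_j$ by less than $n^{-2}$, and so changes each $g_{j'}^\top P_jg_j$ by at most $1$. The vector

$$x=\frac{P_j(K)g_j}{g_j^\top P_j(K)g_j}$$

has $|x|\le1$. It satisfies (14) because $(\tau+1)/(k/2-1)\le\eta$. This proves the claim.

*Step 4: the norm.* Define the polyhedral norm

$$\mathcal N(x,u)=\max\Big\{\eta|x|_\infty,\ \eta|u|_\infty,\ \max_j|g_j^\top x+y_j^\top u|\Big\}.$$

For $j$ and $x$ as in (14), every $u\in\operatorname{conv}\{K_sx\}$ has $y_j^\top u=0$, and so $\mathcal N(x,u)\ge1$. We bound $V_{\mathcal N}(x)$ for two choices of the $y_j$.

If all the $y_j$ are equal, the input $u=-y_j/2$ gives $V_{\mathcal N}(x)\le\eta+1/2$.

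Alternatively, choose them with $|y_j^\top y_{j'}|\le\eta':=5\sqrt{(\ln n)/m}$ for all $j\ne j'$. Normalized random sign vectors violate this with probability at most $M^2n^{-25/2}<1$, so such a choice exists. The input $u=-y_j$ then gives $V_{\mathcal N}(x)\le\eta+\eta'$.

The better choice has $q$-gap $1/(\eta+\min\{1/2,\eta'\})$, and Lemma 4 gives (13). ∎

**Note 4.** For $m\le n$ and $q\le(1-\varepsilon)n$, Theorem 3 gives

$$\frac1{1+\sqrt m}\le R_1\le R_q\le\Big(5+\frac{11}{\varepsilon}\Big)\sqrt{\frac{\ln n}m}.$$

In contrast, $R_{n+m-1}=1$. For a single input, $R_q$ stays at $1/2+o(1)$ from $q=1$ to $q=(1-\varepsilon)n$, and equals $1$ at $q=n$.

**Note 5.** The conditions in [1] use a common Lyapunov matrix for all combinations of plant and controller rules. Whenever conditions of this kind certify a controller, any one rule per agent is already a solution. This is consistent with the example in [1], where the gains of each agent's two rules differ by less than $10^{-6}$. Such conditions are therefore subject to the one-rule case of (13).

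### Memory on Particular Agents:

Memory does not lower the worst-case numbers in Theorems 1 and 2. On a suitable agent, however, it replaces almost all the rules.

**Theorem 4.** *Let $n\ge2m+2$. Some isolated agent with $n$ states and $m$ inputs is exponentially stabilized by one rule of depth $2$, but is not stabilized by any memoryless controller with at most $\nu(n-2m-1,m)$ rules.*

**Proof:** Put $n_0=n-2m$ and $q=\nu(n_0-1,m)$. The proof of Theorem 1(b) gives a polyhedral norm $\mathcal N$ on $\mathbb R^{n_0}\times\mathbb R^m$ with $q$-gap $\Gamma>1$. Write $V=V_{\mathcal N}$. Replacing $\mathcal N(x,u)$ by $\mathcal N(x,u+Fx)$ preserves both $V$ and the gap. We may therefore assume that $\mathcal N(x^\circ,0)=V(x^\circ)=1$ for some $x^\circ$.

Let $\gamma=\Gamma^{-1/2}$, and take the state $(x,y,z)\in\mathbb R^{n_0}\times\mathbb R^m\times\mathbb R^m$. For each vertex $f$ of the dual unit ball of $\mathcal N$, and each pair of vertices $(\xi,\zeta),(\xi',\zeta')$ of its unit ball, take the plant rule

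$$x^+=\gamma f(x,u)\,\xi,\qquad y^+=z+\gamma f(x,u)\,\zeta,\qquad z^+=\gamma f(x,u)\,\zeta'.$$

With $a=\gamma\mathcal N(x,u)$, the successors are exactly the triples satisfying

$$\mathcal N(x^+,y^+-z)\le a,\qquad\min_{x'}\mathcal N(x',z^+)\le a.\tag{15}$$

Under the one-rule controller $u(t)=y(t)-z(t-1)$, the first inequality reads $\mathcal N(x(t+1),u(t+1))\le\gamma\mathcal N(x(t),u(t))$. So $x$ and $u$ decay exponentially. By the second inequality, $z$ does too, and hence so does $y(t)=u(t)+z(t-1)$.

Now consider a memoryless controller with $q$ rules. Apply (6) to the blocks of its gains that act on $x$, obtaining $\bar x$ with $V(\bar x)=1$. Choose $\bar u$ with $\mathcal N(\bar x,\bar u)=1$.

At the state $(\bar x,0,0)$, every available input gives $a\ge\gamma\Gamma=1/\gamma>1$. By (15), $(x^\circ/\gamma,0,-\bar u)$ is a successor. At that state, every input gives $a\ge\gamma V(x^\circ/\gamma)=1$, so $(\bar x,0,0)$ is a successor in turn. The closed loop thus has a nonzero trajectory of period two. ∎

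## 4. Numerical Studies

This section illustrates the results by direct calculation. The table lists $q^*=1+\nu(n-1,m)$. Its entries follow from (F1) and the monotonicity of $\nu$.

| | $m=1$ | $m=2$ | $m=3$ | $m=4$ | $m=8$ |
|---|---|---|---|---|---|
| $n=2$ | 2 | 3 | 4 | 5 | 9 |
| $n=3$ | 3 | 3 | 5 | 5 | 9 |
| $n=4$ | 4 | 5 | 5 | 5 | 9 |
| $n=5$ | 5 | 5 | 5 | 5 | 9 |
| $n=6$ | 6 | 7 | 8 | 9 | 9 |
| $n=9$ | 9 | 9 | 9 | 9 | 9 |

Consider four agents on a directed ring, with $n=2$, $m=1$, edge weights $0.05$ and $b_i=0.95$. Write $x=(x^{(1)},x^{(2)})$. Agent $i$ has the eighteen plant rules $x^+=\gamma_iv f(x,u)$, where

$$v\in\{\pm(2,0),\pm(0,2),\pm(2,2)\},\qquad f(x,u)\in\{u,\ x^{(1)}+u,\ x^{(2)}+u\}.$$

Take $\gamma_1=\gamma_3=0.75$ and $\gamma_2=\gamma_4=0.8$. Let $\mathcal N=\max|f|$. Then $V=V_{\mathcal N}$ is half the length of the interval spanned by $0,x^{(1)},x^{(2)}$, and the successors are given by $V(x^+)\le\gamma_i\mathcal N(x,u)$.

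*One rule fails at every depth.* Let $u=k_1x^{(1)}+k_2x^{(2)}$. At the states $(2,0)$, $(0,2)$ and $(-2,-2)$, we have $V=1$, while $\mathcal N$ is at least $2+2k_1$, $2+2k_2$ and $-2k_1-2k_2$, respectively. These numbers sum to $4$, so $\mathcal N$ has $1$-gap $4/3$. Since $4\gamma_i/3\ge1$, the argument of Lemma 4 gives a nonzero constant trajectory whenever some agent uses a single rule.

*Two rules succeed without memory.* For every agent, take

$$K_1=-\tfrac12[0\ \ 1],\qquad K_2=-\tfrac12[1\ \ 1],\qquad \mu_1=\min\{1,\max\{0,\delta^{(2)}/\delta^{(1)}\}\},\qquad\mu_2=1-\mu_1,$$

with $\mu_1=0$ when $\delta^{(1)}=0$. Then $-u$ is the midpoint of the interval spanned by $0,\delta^{(1)},\delta^{(2)}$. Hence $\mathcal N(x_i,u_i)\le V(x_i)+|\delta_i-x_i|_\infty$.

Choose $\Omega_i=I$, $\alpha_i=3\times10^{-4}$ and $\beta_i=0.5$. Put $W=\max_iV(x_i)$ and $\bar e=\max_i|e_i|_\infty$. Since $|x|_\infty\le2V(x)$, condition (3) gives $\bar e\le0.0315(2W+\bar e)$, and so $\bar e\le0.066W$. Therefore $|\delta_i-x_i|_\infty\le1.05\bar e+0.1W\le0.17W$, and for all weights

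$$W(t+1)\le0.8\cdot1.17\,W(t)=0.936\,W(t).$$

## 5. Conclusions

The worst-case number of rules of a stabilizing fuzzy state-feedback controller is determined by nonsingular bilinear maps. It is $1+\nu(n-1,m)$ for arbitrary unknown weights. It is $1+\nu(n,m)$ for agents with prescribed membership bounds and a memoryless fuzzy stabilizer. Neither number exceeds $n+m$, and memory lowers neither, although it can replace almost all the rules on particular agents.

These results count gains. They do not bound the complexity of the membership functions, which depends on the plant, and the hard agents may have many plant rules. Theorem 2(a) compresses an existing controller on any graph, but the exact count on weakly pinned graphs with cycles is not determined here.
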